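# Regressive Metric Learning with Learned Virtual Points: Optimal Risk Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study metrics obtained by regressing the training examples onto virtual points. Perrot and Habrard bounded the pairwise margin risk of such a metric by 8 times the regression error plus a remainder of order $\lambda^{-2}n^{-1/2}$, where $\lambda$ is the regularization parameter. Their proof requires virtual points fixed before the sample is drawn, which excludes their optimal transport construction. We prove a dimension-free bound in which the virtual points may depend on the sample in any way. The factor 8 becomes $4+\varepsilon$, and the remainder becomes $\ell+\min\{\ell/\lambda,(\ell/\lambda)^2\}$ with $\ell=\ln(n/\delta)/n$. We show that no factor below 4 is possible. The remainder is optimal, logarithms included, for every $\lambda$ when $\delta\le 1/n$, and also at constant confidence when $\lambda\le n^{-2/3}$.

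## 1 Introduction

A Mahalanobis metric compares two examples through $\|\mathbf L^T(\mathbf x-\mathbf x')\|$, and is usually trained on pairs that should be close or far apart. Regressive Virtual Metric Learning (RVML), due to Perrot and Habrard [1], avoids pairs. It gives each example a target, called a virtual point, and obtains $\mathbf L$ by ridge regression. The analysis in [1] leads up to its Theorem 3, which says that a small regression error on the sample forces a small pairwise margin risk on new data.

That theorem has two limitations. First, it treats the examples and their virtual points as i.i.d. pairs. This fails when the virtual points are computed from the whole sample, as they are in the optimal transport variant of RVML. Second, its remainder vanishes only if $\lambda\gg n^{-1/4}$.

In this paper we remove both limitations. Our bound holds simultaneously for all virtual points, whatever their number and dimension. For the usual choice $\lambda=n^{-1/2}$, the remainder in [1] diverges, while ours is $\mathcal O(\ln^2 n/n)$. We also give matching lower bounds, and we extend the consistency analysis of [1] to learned virtual points.

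Section 2 discusses earlier work, Section 3 states the results and Section 4 concludes. The proofs are in the supplementary material that follows the references.

## 2 Related work

The proof in [1] combines uniform stability [2] with a pointwise comparison between the regression loss and the pairwise loss of [3]. Stability bounds have since been sharpened by Bousquet, Klochkov and Zhivotovskiy [4] and freed of logarithms by Nguyen-Cung and Nguyen [5]. Inserting [5] in the argument of [1] gives a remainder of order $\lambda^{-2}/n+\lambda^{-1}/\sqrt n$. Analyses specific to ridge regression [6, 7] give fast rates for the regression risk and allow smaller $\lambda$. All these routes need i.i.d. targets. In our main theorem a test example has no virtual point at all.

Uniform bounds for metric learning [8, 9] do not depend on how the metric was trained. The Rademacher argument of Cao, Guo and Ying [8] is the closest tool that tolerates learned virtual points. On the matrices that RVML can output, it gives deviations of order $\lambda^{-1}/\sqrt n$. Optimistic rates for smooth losses [10, 11] have the fast form that we seek, but they lose several logarithms ($\ln^3 n$ in [10]). Pointwise comparisons between proxy losses and triplet losses appear in [12]. Learning a codebook of $k$ points has dimension-free deviations of order $\sqrt{k/n}$, up to logarithms [13].

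Our proofs borrow several ideas. Gaussian perturbations and random projections are standard in margin bounds at a single scale [14, 15]. To add up all scales without a further logarithm, we use the convexity argument behind Talagrand's ellipsoid theorem [16], in a form inspired by van Handel [17]. We also use symmetrization with a negative offset [18], Hoeffding's representation of U-statistics as in [8], and Rudelson's treatment of sums of rank-one matrices [19]. The logarithm in our lower bound comes from the classical coupon collector obstruction to covariance estimation.

## 3 Contributions

We first describe the setting. We then state the upper and lower bounds, and finally apply them to the two selection methods of [1].

### 3.1 RVML with Learned Virtual Points

Let $(\mathbf x_i,y_i)_{i=1}^n$, $n\ge2$, be i.i.d. from a distribution $\mathcal D$ with finitely many labels and $\|\mathbf x\|\le C_{\mathbf x}$. The inputs lie in $\mathbb R^d$ or in a separable Hilbert space, so kernels are included. Let $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^{d'}$ be arbitrary. Write $\mathbf X$ and $\mathbf V$ for the matrices with rows $\mathbf x_i^T$ and $\mathbf v_i^T$, and set
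$$\hat R(\mathbf L)=\frac1n\|\mathbf X\mathbf L-\mathbf V\|_F^2 .$$
RVML minimizes $\hat R(\mathbf L)+\lambda\|\mathbf L\|_F^2$, and hence returns
$$\mathbf L=(\mathbf X^T\mathbf X+\lambda n\mathbf I)^{-1}\mathbf X^T\mathbf V. \tag{1}$$

Call $D,\Delta\ge0$ *admissible* for $\mathbf V$ if $\|\mathbf v_i-\mathbf v_j\|\le D$ whenever $y_i=y_j$, and $\|\mathbf v_i-\mathbf v_j\|\ge\Delta$ whenever $y_i\ne y_j$. For two new independent examples from $\mathcal D$, the pairwise risk is
$$R_{D,\Delta}(\mathbf L)=\mathbb E\Big[\mathbf 1_{y=y'}\big[\|\mathbf L^T(\mathbf x-\mathbf x')\|^2-2D^2\big]_++\mathbf 1_{y\ne y'}\big[\tfrac12\Delta^2-\|\mathbf L^T(\mathbf x-\mathbf x')\|^2\big]_+\Big].$$
When $\mathbf v_i=f_{\mathbf v}(\mathbf x_i,y_i)$ for a fixed map $f_{\mathbf v}$, the margins of [1, Theorem 3] are $\gamma_1=2D^2$ and $\gamma_{-1}=\Delta^2/2$ for an admissible pair $(D,\Delta)$. Thus $R_{D,\Delta}$ is exactly the risk bounded there.

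Throughout, $\delta\in(0,1/2]$, $C$ denotes a universal constant that may change from line to line, $\hat p\le1$ is the largest class frequency in the sample, and
$$\kappa=\frac{C_{\mathbf x}^2}{\lambda},\qquad \ell=\frac{\ln(n/\delta)}n .$$

### 3.2 Theoretical Analysis

#### 3.2.1 Consistency

To define a true regression risk, test examples must receive virtual points. Fix $k$, and fix for each $(\mathbf x,y)$ a non-empty set $J(\mathbf x,y)\subseteq\{1,\dots,k\}$ of allowed indices, for instance those reserved for class $y$. The positions of the $k$ points and the assignment within $J(\mathbf x,y)$ may both be learned.

**Theorem 1.** *Let $\varepsilon\in(0,1]$. With probability at least $1-\delta$, for all $d'$, all $\mathbf L$, all $\mathbf a_1,\dots,\mathbf a_k\in\mathbb R^{d'}$ and all choices $\mathbf v_i\in\{\mathbf a_j:j\in J(\mathbf x_i,y_i)\}$,*
$$\mathbb E\min_{j\in J(\mathbf x,y)}\|\mathbf L^T\mathbf x-\mathbf a_j\|^2\le(1+\varepsilon)\hat R(\mathbf L)+\frac C{\varepsilon^5}\Big(C_{\mathbf x}^2\|\mathbf L\|_F^2+\sum_{j=1}^k\|\mathbf a_j\|^2\Big)\frac{\ln(nk/\delta)}n .$$

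*Proof.* See Section B of the supplementary material. □

A cost linear in $k$ cannot be avoided. Take $\mathbf x=0$ and $k\le n$ classes, of which $k-1$ have probability $1/n$. Give each observed class the virtual point $0$ and each unobserved class the virtual point $1$. Then $\hat R=0$, while the true risk has mean at least $(k-1)/(4n)$. So [1, Theorem 2] does not survive when the virtual points are unrestricted. We now show that the pairwise guarantee does.

#### 3.2.2 Link with the Pairwise Margin Risk

**Theorem 2 (main result).** *With probability at least $1-\delta$, simultaneously for all $d'$, all $\mathbf L$, all $\mathbf V$ and all admissible $(D,\Delta)$,*
$$R_{D,\Delta}(\mathbf L)\le 2(1+\hat p)\,\hat R(\mathbf L)+C\Big(\sqrt{\hat R(\mathbf L)\,\Gamma}+\Gamma\Big),\qquad \Gamma=\big(C_{\mathbf x}^2\|\mathbf L\|_F^2+\Delta^2\big)\ell .$$

For the output of RVML, the norm of $\mathbf L$ is itself controlled by the regression error. This leads to the remainder
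$$\Psi=\ell+\min\{\kappa\ell,(\kappa\ell)^2\}.$$

**Corollary 1.** *On the same event, for all $\lambda>0$, all $\varepsilon\in(0,1]$, all $\mathbf V$ with $\|\mathbf v_i\|\le C_{\mathbf v}$ and all admissible $(D,\Delta)$ with $\Delta\le2C_{\mathbf v}$, the matrix (1) satisfies*
$$R_{D,\Delta}(\mathbf L)\le(2+2\hat p+\varepsilon)\,\hat R(\mathbf L)+C\varepsilon^{-3}C_{\mathbf v}^2\,\Psi .$$

*Proof.* Both statements are proved in Section C of the supplementary material. □

The condition $\Delta\le2C_{\mathbf v}$ is automatic once two classes are observed. Table 1 compares the bounds.

*Table 1: Bounds on the pairwise risk for $\kappa\ge1$ and fixed $\delta,\varepsilon$. Remainders are in units of $C_{\mathbf v}^2$, up to constants.*

| | Factor of $\hat R$ | Remainder | Virtual points |
|---|---|---|---|
| [1, Theorem 3] | $8$ | $\kappa^2/\sqrt n$ | fixed a priori |
| [1] combined with [5] | $8$ | $\kappa^2/n+\kappa/\sqrt n$ | fixed a priori |
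| Corollary 1 | $\le4+\varepsilon$ | $\frac{\ln n}n+\min\{\frac{\kappa\ln n}n,(\frac{\kappa\ln n}n)^2\}$ | arbitrary |

#### 3.2.3 Optimality

The lower bounds below concern the RVML output (1) itself.

**Theorem 3.**

*(i) For every $A<4$ there are a distribution, a fixed map $f_{\mathbf v}$ with finite range and a $\lambda>0$ such that, with the margins of [1], $R_{D,\Delta}(\mathbf L)-A\hat R(\mathbf L)$ converges almost surely to a positive limit.*

*(ii) For every $A\ge1$ there are $c_A>0$ and $n_A$ with the following property. Let $n\ge n_A$, $e^{-n}\le\delta\le1/2$ and $\lambda,C_{\mathbf x},C_{\mathbf v}>0$. Suppose that $\delta\le1/n$ or $\kappa\ge n^{2/3}$. Then there are a distribution and a rule for choosing $(\mathbf V,D,\Delta)$ as in Corollary 1 such that, with probability greater than $\delta$,*
$$R_{D,\Delta}(\mathbf L)\ge A\hat R(\mathbf L)+c_AC_{\mathbf v}^2\,\Psi .$$
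*If $\delta\le1/n$, the virtual points can be fixed a priori.*

*Proof.* See Section D of the supplementary material. □

Fix any factor $A>4$. At constant confidence, the worst-case remainder tends to zero if and only if $\kappa=o(n/\ln n)$. For $e^{-n}\le\delta\le1/n$, it has order $C_{\mathbf v}^2\Psi$ for both fixed and learned virtual points. In that range, learning the virtual points costs at most a constant factor in the worst case.

### 3.3 Consequences for Virtual Points Selection

With the optimal transport method of [1], each virtual point is a non-negative combination of training inputs with total weight at most one. Corollary 1 therefore applies with $C_{\mathbf v}=C_{\mathbf x}$, and $D$ and $\Delta$ can be read from the computed points. The landmarks, the transport parameters and $\lambda$ may all be tuned on the same sample.

With the class-based method, $C_{\mathbf v}=1$, $D=0$ and $\Delta=\sqrt2$. For $K$ equally represented classes, the factor in Theorem 2 is $2+2/K$.

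## 4 Conclusion

The regression error of RVML controls its pairwise risk however the virtual points are chosen. The infimum of the valid factors is 4, and the remainder has order $C_{\mathbf v}^2\Psi$ in the ranges covered by Theorem 3. We do not claim that $\Psi$ is optimal when both $\delta>1/n$ and $\kappa<n^{2/3}$. The universal constants in the remainders are large, and neither they nor the powers of $\varepsilon$ have been optimized.

---

# Supplementary Material

Section A sets up the tools, and Sections B, C and D prove the three theorems. We use the following standard facts, in which the $\sigma_i$ are independent uniform signs.

- **Random projection [20].** Let $\eta\in(0,1/2]$. A Gaussian matrix with $N\ge C\eta^{-2}\ln(2M)$ rows and i.i.d. $\mathcal N(0,1/N)$ entries preserves the norms of $M$ given vectors within factors $1\pm\eta$, with probability at least $1/2$.
- **Gaussian norms [20].** A standard Gaussian vector in $\mathbb R^N$ has norm above $\sqrt N+t$ with probability at most $e^{-t^2/2}$.
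- **Bounded differences [20].** If flipping $\sigma_i$ changes $Y$ by at most $c_i$, then $\mathbb Ee^{\theta(Y-\mathbb EY)}\le\exp(\theta^2\sum_i c_i^2/8)$.
- **Contraction [20].** For 1-Lipschitz $g$ and a bounded set $Q$ of vectors, $\mathbb E\sup_{q\in Q}\sum_i\sigma_ig(q_i)\le\mathbb E\sup_{q\in Q}\sum_i\sigma_iq_i$.
- **Matrix Khintchine [21, Theorem 4.1.1].** For symmetric $M\times M$ matrices, $\mathbb E\|\sum_i\sigma_i\mathbf A_i\|_{\rm op}\le(2\|\sum_i\mathbf A_i^2\|_{\rm op}\ln(2M))^{1/2}$.

## A Preliminaries

We treat examples and pairs together. An *object* $\zeta$ is either an example, in which case $m=n$, or an ordered pair of independent examples, in which case $m=\lfloor n/2\rfloor$. In both cases $m\ge n/3$. We write $P$ for the expectation over a new object. We write $\hat P$ for the average over the $n$ training examples, or over the $n(n-1)$ ordered pairs with distinct indices.

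Each object carries a weight $\omega(\zeta)\in\{0,1\}$ and a non-empty set $U(\zeta)$ of at most $k$ vectors of norm at most one. Both are fixed functions of $\zeta$. For a matrix $\mathbf W$ with any number of columns, let
$$f_{\mathbf W}(\zeta)=\min_{\mathbf u\in U(\zeta)}\|\mathbf W^T\mathbf u\|\le\|\mathbf W\|_F .$$
For measurability, the suprema below can be taken over countable dense families, since the resulting inequalities pass to limits.

**Lemma 1.** *Let $\mathcal F$ be a family of pairs $(\psi,\chi)$ of uniformly bounded functions, and let $\theta>0$. Suppose that every fixed array $(\zeta_{i,\tau})_{i\le m,\tau=\pm1}$ satisfies*
$$\mathbb E_\sigma\exp\Big(\theta\sup_{\mathcal F}\sum_{i=1}^m\big[\psi(\zeta_{i,\sigma_i})-\chi(\zeta_{i,-\sigma_i})\big]\Big)\le e^K. \tag{2}$$
*Then, with probability at least $1-\delta$, $P\psi\le\hat P\chi+(K+\ln(1/\delta))/(\theta m)$ for all $(\psi,\chi)\in\mathcal F$.*

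*Proof.* For pairs, $\hat P\chi$ is the average, over permutations of the sample, of the mean of $\chi$ on $m$ disjoint pairs. In both cases Jensen's inequality therefore gives
$$\mathbb E e^{\theta m\sup(P\psi-\hat P\chi)}\le\mathbb E\exp\Big(\theta\sup\sum_{i=1}^m[\psi(\zeta_{i,1})-\chi(\zeta_{i,-1})]\Big)$$
for an i.i.d. array. Swapping the two entries with index $i$ preserves the law of the array, so the right side is at most $e^K$. Markov's inequality finishes the proof. □

To check (2), fix an array. Let $\mathcal U$ be the set of at most $2nk$ vectors attached to it, and put $\|\mathbf W\|_{\mathcal U}=\max_{\mathbf u\in\mathcal U}\|\mathbf W^T\mathbf u\|$. Projecting the columns of $\mathbf W$ onto the span of $\mathcal U$ preserves $f_{\mathbf W}$ on the array and does not increase $\|\mathbf W\|_F$. We therefore work in this span. On the array, $|f_{\mathbf W}-f_{\mathbf Z}|\le\|\mathbf W-\mathbf Z\|_{\mathcal U}$.

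**Lemma 2.** *For $\eta\in(0,1/2]$ there are an integer $N$ and a number $1\le\Lambda\le C\eta^{-2}\ln(nk)$ with the following properties.*

*(a) For every $\mathbf W$ there is a matrix $\widetilde{\mathbf W}$ with $N$ columns such that $\|\widetilde{\mathbf W}\|_F\le2\|\mathbf W\|_F$ and $(1-\eta)f_{\mathbf W}\le f_{\widetilde{\mathbf W}}\le(1+\eta)f_{\mathbf W}$ on the array.*

*(b) If $\mathbf G$ is a standard Gaussian matrix with $N$ columns, then for all $\mathbf H$ and $s>0$,*
$$\Pr\big(\|s\Lambda^{-1/2}\mathbf G-\mathbf H\|_{\mathcal U}\le s\big)\ge\tfrac12\exp\big(-\Lambda\|\mathbf H\|_F^2/(2s^2)\big).$$

*Proof.* Take $N=\lceil C\eta^{-2}\ln(4nk)\rceil$ and apply a random projection to the vectors $\mathbf W^T\mathbf u$, $\mathbf u\in\mathcal U$. It preserves their norms within factors $1\pm\eta$ with probability at least $1/2$. By Markov's inequality, the Frobenius bound holds with probability at least $3/4$. The two events intersect, which proves (a).

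Set $\sqrt\Lambda=\sqrt N+\sqrt{2\ln(4nk)}$. By a union bound, the symmetric set $\mathcal B=\{\|\cdot\|_{\mathcal U}\le\sqrt\Lambda\}$ has Gaussian measure at least $1/2$. For any $\mathbf H'$, symmetry gives
$$\Pr(\mathbf G\in\mathbf H'+\mathcal B)=e^{-\|\mathbf H'\|_F^2/2}\,\mathbb E\big[\mathbf 1_{\mathcal B}(\mathbf G)\cosh\langle\mathbf G,\mathbf H'\rangle\big]\ge\tfrac12e^{-\|\mathbf H'\|_F^2/2}.$$
Taking $\mathbf H'=\sqrt\Lambda\,\mathbf H/s$ proves (b). □

The next lemma shows that approximating a matrix at all scales costs only a constant times more than approximating it at one scale.

**Lemma 3.** *Let $s_j=2^{1-j}$. There are probability measures $\mu_j$, $j\ge1$, on matrices with $N$ columns such that, for every such matrix $\mathbf W$ with $\|\mathbf W\|_F\le2$,*
$$\sum_{j\ge1}s_j^2h_j(\mathbf W)\le44\Lambda,\qquad\text{where } h_j(\mathbf W)=-\ln\mu_j\{\mathbf Z:\|\mathbf Z-\mathbf W\|_{\mathcal U}\le s_j\}.$$

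*Proof.* Let $\Pi_s(\mathbf Z)$ be the element of least Frobenius norm in the closed convex set $\{\mathbf Z':\|\mathbf Z'-\mathbf Z\|_{\mathcal U}\le s\}$. It depends continuously on $\mathbf Z$. Every $\mathbf Z'$ in that set satisfies the projection inequality
$$\|\mathbf Z'-\Pi_s(\mathbf Z)\|_F^2\le\|\mathbf Z'\|_F^2-\|\Pi_s(\mathbf Z)\|_F^2. \tag{3}$$
With independent standard Gaussian matrices $\mathbf G_j$, define
$$\mathbf Z_0=0,\qquad \mathbf Z_j=\Pi_{s_{j-2}}(\mathbf Z_{j-1})+s_{j+1}\Lambda^{-1/2}\mathbf G_j,$$
and let $\mu_j$ be the law of $\mathbf Z_j$. These laws do not depend on $\mathbf W$.

Fix $\mathbf W$. For $j\in\mathbb Z$, put $\mathbf W_j=\Pi_{s_j}(\mathbf W)$ and $K_j=\|\mathbf W_j\|_F^2$. The sequence $K_j$ is non-decreasing and lies in $[0,4]$. Let $E_j$ be the event $\|\mathbf Z_j-\mathbf W\|_{\mathcal U}\le s_j$. The event $E_0$ is certain.

Suppose that $E_{j-1}$ holds, and write $\mathbf Y=\Pi_{s_{j-2}}(\mathbf Z_{j-1})$. Then
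$$\|\mathbf W_{j+1}-\mathbf Z_{j-1}\|_{\mathcal U}\le s_{j+1}+s_{j-1}\le s_{j-2},\qquad \|\mathbf Y-\mathbf W\|_{\mathcal U}\le s_{j-2}+s_{j-1}\le s_{j-3}.$$
The first inequality lets us apply (3) to $\mathbf Z'=\mathbf W_{j+1}$, and the second gives $\|\mathbf Y\|_F^2\ge K_{j-3}$. Hence
$$\|\mathbf W_{j+1}-\mathbf Y\|_F^2\le K_{j+1}-K_{j-3}.$$
The event $\|\mathbf Z_j-\mathbf W_{j+1}\|_{\mathcal U}\le s_{j+1}$ implies $E_j$. By Lemma 2(b), its conditional probability is at least $\frac12\exp(-2\Lambda(K_{j+1}-K_{j-3})/s_j^2)$. Multiplying these bounds yields
$$h_j(\mathbf W)\le\sum_{i=1}^j\Big(\ln2+\frac{2\Lambda(K_{i+1}-K_{i-3})}{s_i^2}\Big).$$
Now $\sum_{j\ge i}s_j^2=\frac43s_i^2$, and $\sum_{i\ge1}(K_{i+1}-K_{i-3})\le16$ by telescoping. The sum in the statement is thus at most $\frac43(\frac43\ln2+32\Lambda)\le44\Lambda$. □

## B Proof of Theorem 1

We prove a more general statement, which is also needed for Theorem 2.

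**Lemma 4.** *Let $\varepsilon\in(0,1]$ and $\rho=1+\varepsilon$. With probability at least $1-\delta$, for all $\mathbf W$ and all non-decreasing 1-Lipschitz $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$,*
$$P[\omega\varphi(f_{\mathbf W}^2)]\le\rho\,\hat P[\omega\varphi(\rho f_{\mathbf W}^2)]+C\varepsilon^{-5}\|\mathbf W\|_F^2\frac{\ln(nk/\delta)}n .$$

*Proof.* The class of functions $\varphi$ is invariant under $\varphi\mapsto\varphi(c\,\cdot)/c$ for $c>0$. It therefore suffices to treat $\|\mathbf W\|_F\le1$, with $\|\mathbf W\|_F^2$ replaced by 1 in the remainder. We check (2) for $\psi=\omega\varphi(f_{\mathbf W}^2)$ and $\chi=\rho\omega\varphi(\rho f_{\mathbf W}^2)$, using Lemmas 2 and 3 with $\eta=\varepsilon/16$.

*One threshold.* For $s\in(0,1]$, let $j(s)\ge1$ be defined by $s_{j(s)}\le\eta s<2s_{j(s)}$. Put $I_{\mathbf Z,s}=\omega\mathbf 1\{f_{\mathbf Z}>(1-2\eta)s\}$ and
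$$X_s(\mathbf Z)=\sum_i\big[I_{\mathbf Z,s}(\zeta_{i,\sigma_i})-(1+\eta)I_{\mathbf Z,s}(\zeta_{i,-\sigma_i})\big],\qquad T_s=\int e^{\eta X_s(\mathbf Z)/2}\,d\mu_{j(s)}(\mathbf Z).$$
The expectation $\mathbb E_\sigma e^{\eta X_s(\mathbf Z)/2}$ is a product over $i$. If the two indicators with index $i$ agree, the corresponding factor is at most 1. Otherwise it equals
$$e^{-\eta^2/4}\cosh(\eta/2+\eta^2/4)\le\exp\big(-\eta^2/4+\eta^2(1+\eta/2)^2/8\big)\le1 .$$
Thus $\mathbb E_\sigma T_s\le1$.

If $\|\mathbf Z-\widetilde{\mathbf W}\|_{\mathcal U}\le\eta s$, then on the array
$$f_{\mathbf W}>s\ \Longrightarrow\ f_{\mathbf Z}>(1-2\eta)s\ \Longrightarrow\ f_{\mathbf W}>\frac{1-3\eta}{1+\eta}s\ge\frac s{\sqrt\rho}.$$
The last step uses $(1+\eta)/(1-3\eta)\le1+4\varepsilon/13\le\sqrt\rho$. For every such $\mathbf Z$ we obtain
$$S_{\mathbf W}(s):=\sum_i\big[(\omega\mathbf 1\{f_{\mathbf W}>s\})(\zeta_{i,\sigma_i})-\rho\,(\omega\mathbf 1\{\sqrt\rho f_{\mathbf W}>s\})(\zeta_{i,-\sigma_i})\big]\le X_s(\mathbf Z).$$
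Restricting the integral defining $T_s$ to these $\mathbf Z$ gives
$$\tfrac\eta2S_{\mathbf W}(s)\le h_{j(s)}(\widetilde{\mathbf W})+\ln(1+T_s). \tag{4}$$

*All thresholds.* Multiply (4) by $2s\varphi'(s^2)$, which lies in $[0,2s]$ almost everywhere, and integrate over $(0,1]$. On the left, use $\int_0^12s\varphi'(s^2)\mathbf 1\{t>s\}ds=\varphi(\min\{t^2,1\})$ and $f_{\mathbf W}\le1$. The right side of (4) is non-negative, so its weight can be increased to $2s$. Moreover, $\int_{j(s)=j}2s\,ds\le3s_j^2/\eta^2$. Lemma 3 and Jensen's inequality now give
$$\frac\eta2\sum_i[\psi(\zeta_{i,\sigma_i})-\chi(\zeta_{i,-\sigma_i})]\le\frac{132\Lambda}{\eta^2}+\ln\Big(1+\int_0^12sT_s\,ds\Big).$$
The right side depends on neither $\mathbf W$ nor $\varphi$. Hence (2) holds with $\theta=\eta/2$ and $K=132\Lambda/\eta^2+\ln2\le C\varepsilon^{-4}\ln(nk)$, and Lemma 1 concludes. □

*Proof of Theorem 1.* Take examples as objects, with $\omega=1$ and
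$$U(\mathbf x,y)=\{(\mathbf x/C_{\mathbf x},-\mathbf e_j)/\sqrt2:j\in J(\mathbf x,y)\},$$
where $(\mathbf e_j)$ is the standard basis of $\mathbb R^k$. Let $\mathbf W/\sqrt2$ be the matrix obtained by stacking $C_{\mathbf x}\mathbf L$ and the rows $\mathbf a_j^T$. Then $f_{\mathbf W}=\min_{j\in J(\mathbf x,y)}\|\mathbf L^T\mathbf x-\mathbf a_j\|$ and $\hat Pf_{\mathbf W}^2\le\hat R(\mathbf L)$. Apply Lemma 4 with $\varphi(q)=q$ and parameter $\varepsilon/3$, noting that $(1+\varepsilon/3)^2\le1+\varepsilon$. □

## C Proof of Theorem 2

Lemma 4 loses a constant factor. The hinge loss has enough slack to absorb this loss far from the margin, but not close to it. For a bounded range of distances we use the following sharper estimate. In this section the objects are pairs, and $U(\zeta)=\{(\mathbf x-\mathbf x')/(2C_{\mathbf x})\}$.

**Lemma 5.** *Fix $0\le\alpha\le\beta\le6$ and a 1-Lipschitz function $g:[0,\infty)\to[0,17]$ that vanishes outside $[\alpha^2,\beta^2]$. Let $E=[\alpha-\frac1{10},\beta+\frac1{10}]$. With probability at least $1-\delta$, for all $\mathbf W$ and all $\eta\in(0,1]$,*
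$$P[\omega g(f_{\mathbf W}^2)]\le\hat P[\omega g(f_{\mathbf W}^2)]+\eta\hat P[\omega\mathbf 1\{f_{\mathbf W}\in E\}]+C(1+\|\mathbf W\|_F^2)\,\ell/\eta .$$

*Proof.* First fix $\eta$ and $b\ge1$, and restrict to $\|\mathbf W\|_F^2\le b$. We check (2) for $\psi=\omega g(f_{\mathbf W}^2)$ and $\chi=\psi+\eta\omega\mathbf 1\{f_{\mathbf W}\in E\}$.

*Locating the relevant entries.* Say that $\mathbf W$ is *compatible* with a set $I$ of array positions if
$$\{\omega=1,\ f_{\mathbf W}\in[\alpha,\beta]\}\subseteq I\subseteq\{\omega=1,\ f_{\mathbf W}\in E\}.$$
Apply Lemma 2 with accuracy $1/400$, and let $\mu$ be the law of $\Lambda^{-1/2}\mathbf G/40$. Define
$$I(\mathbf Z)=\{\omega=1,\ \operatorname{dist}(f_{\mathbf Z},[\alpha,\beta])\le1/20\}.$$
Suppose that $\|\mathbf Z-\widetilde{\mathbf W}\|_{\mathcal U}\le1/40$. At any position that lies in $I(\mathbf Z)$ or has $f_{\mathbf W}\in[\alpha,\beta]$, we have $f_{\mathbf W}\le7$. At such a position, $|f_{\mathbf Z}-f_{\mathbf W}|\le\frac7{400}+\frac1{40}<\frac1{20}$. Hence $\mathbf W$ is compatible with $I(\mathbf Z)$. By Lemma 2(b), every $\mathbf W$ under consideration satisfies
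$$\mu\{\mathbf Z:\mathbf W\text{ is compatible with }I(\mathbf Z)\}\ge e^{-Cb\ln n}. \tag{5}$$

*A fixed set $I$.* Let $\mathbf u_{i,\tau}$ be the vector attached to $\zeta_{i,\tau}$, and define
$$Y_I=\sup_{\mathbf W}\sum_{(i,\tau)\in I}\tau\sigma_i\,g(\|\mathbf W^T\mathbf u_{i,\tau}\|^2)-\eta\,\#\{i:(i,-\sigma_i)\in I\}.$$
The supremum runs over the compatible $\mathbf W$ with $\|\mathbf W\|_F^2\le b$, and equals $-\infty$ if there is none. For each such $\mathbf W$, the sum in (2) is at most $Y_I$. We claim that, with $\theta=\eta/700$,
$$\mathbb E_\sigma e^{\theta Y_I}\le e^{Cb\ln n}. \tag{6}$$

We may assume that $I$ is non-empty and has a compatible matrix. Put
$$\mathbf Q=\sum_I\mathbf u_{i,\tau}\mathbf u_{i,\tau}^T+\frac{|I|}b\mathbf I,\qquad \mathbf w_{i,\tau}=\mathbf Q^{-1/2}\mathbf u_{i,\tau}.$$
Then $\|\mathbf w_{i,\tau}\|^2\le b/|I|$ and $\sum_I\mathbf w_{i,\tau}\mathbf w_{i,\tau}^T\preceq\mathbf I$. Every $\mathbf W$ in the supremum has $\operatorname{tr}(\mathbf W^T\mathbf Q\mathbf W)\le49|I|+|I|$. Split the supremum according to $\tau$. Apply contraction, and then the matrix Khintchine inequality in the span of $\mathcal U$, whose dimension is at most $n$. This gives
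$$\begin{aligned}\mathbb EY_I&\le50|I|\sum_{\tau=\pm1}\mathbb E\Big\|\sum_{i:(i,\tau)\in I}\sigma_i\mathbf w_{i,\tau}\mathbf w_{i,\tau}^T\Big\|_{\rm op}-\frac{\eta|I|}2\\&\le100\sqrt{2b|I|\ln(2n)}-\frac{\eta|I|}2\ \le\ \frac{Cb\ln n}\eta-\frac{\eta|I|}4 .\end{aligned}$$
The variable $Y_I$ depends on at most $|I|$ signs, and flipping one of them changes it by at most 35. Since $35^2\theta/8\le\eta/4$, the bounded differences inequality gives (6).

*Conclusion.* By (5), the exponential in (2) is at most $e^{Cb\ln n}\int e^{\theta Y_{I(\mathbf Z)}}d\mu(\mathbf Z)$. By (6), condition (2) holds with $K=Cb\ln n$.

Apply Lemma 1 for $b=2^j$, $j\ge0$, and $\eta=2^{-l}$, $0\le l\le\lceil\log_2n\rceil$, with failure probability $\delta2^{-j}/(4n)$. These probabilities sum to at most $\delta$, and each remainder is at most $Cb\ell/\eta$. Rounding $1+\|\mathbf W\|_F^2$ up and $\eta$ down to powers of two proves the lemma for $\eta\ge1/n$. For $\eta<1/n$ it follows from $g\le17$. □

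*Proof of Theorem 2.* For $q\ge0$, define
$$\varphi(q)=\min\{[q-2]_+,\,2[q-19]_+\},\qquad g_+(q)=[q-2]_+-\varphi(q),\qquad g_-(q)=[\tfrac12-q]_+ .$$
The function $g_+$ is the tent on $[2,36]$ with height 17. With $\rho=1.05$, we claim that
$$g_+(q)+\rho\varphi(\rho q)\le2[\sqrt q-1]_+^2,\qquad g_-(q)\le[1-\sqrt q]_+^2. \tag{7}$$
For the first inequality, note that $2(\sqrt q-1)^2-(q-2)=(\sqrt q-2)^2$. The difference $\rho\varphi(\rho q)-\varphi(q)$ vanishes for $q\le16$. For $q\ge16$ it is at most $(\rho-1)(\rho+2)q\le q/4\le(\sqrt q-2)^2$. The second inequality follows from $(1-\sqrt q)^2-(\frac12-q)=2(\sqrt q-\frac12)^2$.

We work on the intersection of three events, each with failure probability $\delta/3$:

- Lemma 4 with $\omega=\mathbf 1_{y=y'}$ and $\rho=1.05$;
- Lemma 5 with $\omega=\mathbf 1_{y=y'}$, $g=g_+$ and $[\alpha,\beta]=[\sqrt2,6]$, for which $\mathbf 1\{t\in E\}\le36[t-1]_+^2$;
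- Lemma 5 with $\omega=\mathbf 1_{y\ne y'}$, $g=g_-$ and $[\alpha,\beta]=[0,1/\sqrt2]$, for which $\mathbf 1\{t\in E\}\le36[1-t]_+^2$.

None of these events refers to virtual points. Now take any $\mathbf L$, any $\mathbf V$, any admissible $(D,\Delta)$ and any $\eta\in(0,1]$. Put $\mathbf W=2C_{\mathbf x}\mathbf L$, $B=\|\mathbf W\|_F$ and $f=f_{\mathbf W}=\|\mathbf L^T(\mathbf x-\mathbf x')\|\le B$.

*Similar pairs.* We have
$$P\big[\mathbf 1_{y=y'}[f^2-2D^2]_+\big]\le(2+36\eta)\hat P\big[\mathbf 1_{y=y'}[f-D]_+^2\big]+CB^2\ell/\eta. \tag{8}$$
For $0<D\le B$, apply the first two events to $\mathbf W/D$, using the 1-Lipschitz function $\varphi/2$ in Lemma 4. Add twice the first inequality to the second, use (7), and multiply by $D^2$. For $D>B$, the left side of (8) is zero. For $D=0$, use Lemma 4 with the identity function and $\rho^2\le2$.

*Dissimilar pairs.* Applying the third event to $\mathbf W/\Delta$ and using (7) gives
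$$P\big[\mathbf 1_{y\ne y'}[\tfrac12\Delta^2-f^2]_+\big]\le(1+36\eta)\hat P\big[\mathbf 1_{y\ne y'}[\Delta-f]_+^2\big]+C(B^2+\Delta^2)\ell/\eta. \tag{9}$$
For $\Delta=0$ this inequality is trivial.

*Regression error.* Let $\mathbf r_i=\mathbf L^T\mathbf x_i-\mathbf v_i$. On the training pair $(i,j)$, the triangle inequality gives $\big|f-\|\mathbf v_i-\mathbf v_j\|\big|\le\|\mathbf r_i-\mathbf r_j\|$. By admissibility, $\|\mathbf r_i-\mathbf r_j\|$ therefore bounds $[f-D]_+$ on similar pairs and $[\Delta-f]_+$ on dissimilar pairs.

Every index set $T$ satisfies $\sum_{i,j\in T}\|\mathbf r_i-\mathbf r_j\|^2\le2|T|\sum_{i\in T}\|\mathbf r_i\|^2$. Use this for the whole sample and for each class. Adding (8) and (9) yields
$$R_{D,\Delta}(\mathbf L)\le\frac n{n-1}(2+2\hat p+72\eta)\hat R(\mathbf L)+\frac{C\Gamma}\eta .$$
We always have $R_{D,\Delta}(\mathbf L)\le B^2+\Delta^2$, so we may assume that $\hat R(\mathbf L)<B^2+\Delta^2$. Then $\Gamma>0$ and $\hat R(\mathbf L)/n\le C\Gamma$, so the factor $n/(n-1)$ can be dropped at the price of a larger $C$. Finally, choose $\eta=\min\{1,(\Gamma/\hat R(\mathbf L))^{1/2}\}$. □

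*Proof of Corollary 1.* The normal equations give
$$\lambda\|\mathbf L\|_F^2=\frac1n\langle\mathbf X\mathbf L,\mathbf V-\mathbf X\mathbf L\rangle .$$
This inner product is non-negative, so both of its arguments have norm at most $\|\mathbf V\|_F\le\sqrt nC_{\mathbf v}$. Writing $\hat R=\hat R(\mathbf L)$, we get $\hat R\le C_{\mathbf v}^2$ and $\lambda\|\mathbf L\|_F^2\le C_{\mathbf v}\hat R^{1/2}$. Theorem 2 and Young's inequality then give
$$R_{D,\Delta}(\mathbf L)\le(2+2\hat p+\tfrac\varepsilon2)\hat R+C\varepsilon^{-1}C_{\mathbf v}^2\ell+C\varepsilon^{-1}\kappa\ell\,C_{\mathbf v}\hat R^{1/2}.$$
The last term is at most $C\varepsilon^{-1}C_{\mathbf v}^2\kappa\ell$. It is also at most $\frac\varepsilon2\hat R+C\varepsilon^{-3}C_{\mathbf v}^2(\kappa\ell)^2$. Use the first bound if $\kappa\ell\ge1$ and the second otherwise. □

## D Proof of Theorem 3

**Part (i).** Let $p\in(0,1)$, $a=2+3p-p^2$ and $\lambda=p^2/d$. Draw $j$ uniformly from $\{1,\dots,d\}$ and set
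$$(\mathbf x,y,\mathbf v)=\begin{cases}(p\mathbf e_j,\ 0,\ p\mathbf e_j)&\text{with probability }1-p,\\ (\mathbf e_j,\ j,\ a\mathbf e_j)&\text{with probability }p.\end{cases}$$
Here $D^2=2p^2$. By the law of large numbers, almost surely,
$$\mathbf L\to\frac{(1-p)p^2+pa}{(1-p)p^2+p+p^2}\,\mathbf I=2\mathbf I,\qquad \hat R(\mathbf L)\to(1-p)p^2+p(a-2)^2\le p^2(1+9p).$$
Under $2\mathbf I$, two distinct inputs of class 0 are at squared distance $8p^2$ and incur the loss $4p^2$. By continuity,
$$R_{D,\Delta}(\mathbf L)\to R_{D,\Delta}(2\mathbf I)\ge4p^2(1-p)^2(1-1/d).$$
For small $p$ and large $d$, the ratio of the two limits exceeds $A$.

**Part (ii).** By scaling, take $C_{\mathbf x}=C_{\mathbf v}=1$, so that $\kappa=1/\lambda$. Set
$$(d,p)=\begin{cases}\big(1,\ \ln(1/\delta)/(4n)\big)&\text{if }\delta\le1/n,\\ \big(\lfloor n^{1/4}\rfloor,\ \ln n/(16n)\big)&\text{otherwise,}\end{cases}\qquad b=\frac{\min\{\kappa,\kappa^2p\}}{64A}.$$
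For large $n$ we have $p\ge\ell/32$ and $dp\le1/4$. Consequently $\Psi\le CA\,p(1+b)$, and it suffices to obtain $R_{D,\Delta}-A\hat R\ge p(1+b)/C$. If $\delta>1/n$, then $\kappa\ge n^{2/3}$, so $b\ge n^{1/3}/(1024A)\ge\max\{d,64\}$ for $n\ge n_A$.

*Case $b<64$.* Here $\delta\le1/n$. Let $\mathbf x=0$, let $y\in\{0,1\}$ with $\Pr(y=1)=p$, and take $\mathbf v=y$, $D=0$ and $\Delta=1$. The label 1 is absent from the sample with probability
$$(1-p)^n\ge e^{-2pn}=\sqrt\delta>\delta .$$
On this event $\hat R(\mathbf L)=0$ and $R_{D,\Delta}(\mathbf L)=p(1-p)$, which is enough.

*Case $b\ge64$.* Here $b\ge d$. Give all examples the same label. Let $\mathbf x=\mathbf e_j$ with probability $p$ for each $j\le d$. With the remaining probability, let $\mathbf x=\boldsymbol\xi/\sqrt b$, where $\boldsymbol\xi$ is uniform on $\{\pm1\}^d$. Then $\|\mathbf x\|\le1$. Write $\hat{\boldsymbol\Sigma}=\mathbf X^T\mathbf X/n$. Let $\Omega$ be the event that some $\mathbf e_j$ is absent from the sample and $\hat{\boldsymbol\Sigma}\succeq\mathbf I/(4b)$.

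We first check that $\Pr(\Omega)>\delta$. If $\delta\le1/n$, the absence of $\mathbf e_1$ implies $\hat{\boldsymbol\Sigma}=1/b$, and it has probability at least $\sqrt\delta$ as above.

If $\delta>1/n$, the number of absent vectors $\mathbf e_j$ has mean at least $dn^{-1/8}\to\infty$. Its variance is at most its mean, because $1-2p\le(1-p)^2$. Moreover, the part of $b\hat{\boldsymbol\Sigma}$ contributed by the inputs $\boldsymbol\xi/\sqrt b$ has mean $(1-dp)\mathbf I\succeq\frac34\mathbf I$, and its expected squared Frobenius deviation is at most $d^2/n\to0$. Chebyshev's inequality gives $\Pr(\Omega)>1/2\ge\delta$ for large $n$.

On $\Omega$, choose an absent $\mathbf e_j$ and set $\mathbf w=\sqrt b\,\mathbf e_j$ and $\mathbf V=\mathbf X\mathbf w$. Outside $\Omega$, set $\mathbf V=0$. All virtual points lie in $\{-1,0,1\}$, so $(D,\Delta)=(2,0)$ is admissible. For $d=1$ we may instead use the fixed map $f_{\mathbf v}(x,y)=\operatorname{sign}(x)$, which gives the same points on $\Omega$.

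On $\Omega$ we have $\mathbf L=(\hat{\boldsymbol\Sigma}+\lambda\mathbf I)^{-1}\hat{\boldsymbol\Sigma}\mathbf w$ and $\hat{\boldsymbol\Sigma}\succeq\mathbf I/(4b)\succeq\lambda\mathbf I$. Therefore
$$\mathbf L^T\mathbf e_j\ge\frac{\sqrt b}2,\qquad \hat R(\mathbf L)=\lambda^2\mathbf w^T\hat{\boldsymbol\Sigma}(\hat{\boldsymbol\Sigma}+\lambda\mathbf I)^{-2}\mathbf w\le\frac{4b^2}{\kappa^2}\le\frac{pb}{16A}.$$
Consider the test pairs made of $\mathbf e_j$ and an input $\boldsymbol\xi/\sqrt b$. Since $\boldsymbol\xi$ is centered and $t\mapsto[t^2-8]_+$ is convex, Jensen's inequality gives
$$R_{2,0}(\mathbf L)\ge2p(1-dp)\Big(\frac b4-8\Big)\ge\frac{pb}8 .$$
Thus $R_{2,0}(\mathbf L)-A\hat R(\mathbf L)\ge pb/16\ge p(1+b)/32$ on $\Omega$. □
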